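\documentclass[reqno,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,algorithm,algorithmic,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bH}{\boldsymbol H}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\erfc}{erfc}

\title{Weak Detection in Stochastic Block Models\\ under Adversarial Edge Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

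\begin{abstract}
We study weak detection of communities when an adversary may add or delete $B$ edges. The task is to test between balanced stochastic block models with $K_1<K_2$ communities, $N$ nodes, average degree $N^\epsilon\le d\le(1-\epsilon)N$ and signal-to-noise ratio $\gamma^2<2/K_2$. For two communities against the Erd\H{o}s--R\'enyi graph, this is the whole range below the Kesten--Stigum threshold. For $B\le N^{-\epsilon}\sqrt{Nd}$ we find the exact limit of the minimax error. It is a staircase, on which the information in the cycles of length $\ell$ runs out at $B=(K_2-K_1)\gamma^\ell d^{\ell/2}/(4\ell)$. For $B\gg\sqrt{Nd}$ no test beats guessing. At constant edge density, we show that the log-determinant test of Han, Lee and Yang breaks down at order $N/\sqrt{\log N}$ changes, and we construct a polynomial-time test that keeps the optimal error under any $o(N)$ changes.
\end{abstract}

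\section{Introduction}\label{sec:intro}

Han, Lee and Yang \cite{HLY} gave a spectral test for the number of communities in a dense stochastic block model (SBM), and it beats guessing even below the Kesten--Stigum threshold. We ask how far such a guarantee can be extended to graphs in which some edges have been tampered with.

\medskip
\textbf{Stochastic Block Model:}
In a balanced SBM the $N$ nodes form $K$ communities of equal size, and the probability of an edge depends only on whether its ends are in the same community. After centering and scaling, the adjacency matrix $M$ is a noise matrix with spectrum close to $[-2,2]$ plus a spike of rank $K-1$ and strength $\gamma$. The Kesten--Stigum (KS) threshold is $\gamma=1$.

\medskip
\textbf{Weak Detection:}
For $\gamma<1$ the spike creates no outlier. It still shifts the linear spectral statistics (LSS)
\[
L_M(f):=\Tr f(M)
\]
by an amount of order one. The test of \cite{HLY}, which builds on \cite{CL}, detects this shift with a log-determinant. Its limiting error lies strictly between $0$ and $1$. The shift is carried by the cycles of the graph, and each cycle length makes an asymptotically independent contribution.

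\medskip
\textbf{Main Problem:}
An adversary inspects the graph and changes at most $B$ pairs of nodes. What is the smallest error that a test can guarantee? For a lower bound it is not enough to fool one statistic, because the edits must be invisible to every test. For an upper bound one must control cycle statistics under all edits at once, although a planted clique of size $\sqrt d$, with fewer than $d$ edges, already moves them by order one.

\medskip
\textbf{Main Contribution:}
Under the standing assumption \eqref{eq:assume} below, we prove the following.
\begin{enumerate}[(1)]
\item The minimax error has an explicit limit for $B\le N^{-\epsilon}\sqrt{Nd}$, and it tends to $1$ for $B\gg\sqrt{Nd}$ (Theorem \ref{thm:main}).
\item In the dense regime, the log-determinant test breaks down at $B\asymp N/\sqrt{\log N}$ (Theorem \ref{thm:break}).
\item In the dense regime, an $\ell^1$-regularization of any smooth LSS is stable under $o(N)$ edits and has the same fluctuation (Theorem \ref{thm:reg}). This yields a polynomial-time test with optimal error for all $B=o(N)$ (Theorem \ref{thm:test}).
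\end{enumerate}

The first result is a lower bound for all tests together with a matching test. The adversary can erase the evidence of the $\ell$-cycles, without leaving any other trace, at the price of one edit per cycle. Within the stated range of $B$, nothing cheaper works. In the sparse regime our matching test uses exhaustive search.

The other two results locate the breakdown in the dense regime without logarithmic losses. They show that the tolerance of the test in \cite{HLY} can be improved by a factor of order $\sqrt{\log N}$, and by no more.

\medskip
\textbf{Related Works:}
For $B=0$, the likelihood ratio of the two-community model was expressed through cycles by Mossel, Neeman and Sly \cite{MNS} at bounded degree, and through signed cycles by Banerjee \cite{Ban} at growing degree. Banerjee and Ma \cite{BM} connected signed cycles with the LSS. These papers and \cite{HLY} are the closest to ours. See \cite{BMNN} for contiguity with more communities, and \cite{MW,SGSW} for computational limits of weak detection and of planted-versus-planted testing.

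Algorithms that withstand edge corruptions are known above the KS threshold \cite{BMR,DDNS,HHMRS}, and a monotone adversary can move the recovery threshold \cite{MPW}. We know of no earlier determination of the error of weak detection under edge corruptions.

Several of our tools are borrowed. The regularization adapts Huber's clipping \cite{Hub} to a spectral function. Edge-by-edge couplings go back to Marton \cite{Mar}, and the statement for $B\gg\sqrt{Nd}$ is a routine consequence of that idea and contiguity. Linear programs were used as Lipschitz substitutes for subgraph counts in \cite{KNRS}. We also use color coding \cite{AYZ} and the Kahn--Szemer\'edi split into light and heavy pairs \cite{FKS}.

\medskip
\textbf{Definition of the Model:}
For $p=p_N\in(0,1)$, let $d=Np$ and $\sigma=\sqrt{Np(1-p)}$.

\begin{definition}[Balanced SBM]
Partition the nodes uniformly at random into $K$ communities of equal size. Put $g_{ij}=K-1$ if $i$ and $j$ are in the same community, and $g_{ij}=-1$ otherwise. Join the pairs $i<j$ independently with probabilities $p+\gamma\sigma g_{ij}/N$. We denote the law of the resulting graph $G$ by $\P_K$, so that $\Q:=\P_1$ is the Erd\H{o}s--R\'enyi law. If $A$ is the adjacency matrix, we set $M_{ij}=(A_{ij}-p)/\sigma$ for $i\ne j$ and $M_{ii}=0$.
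\end{definition}

We test $\bH_1:K=K_1$ against $\bH_2:K=K_2$. Throughout, $1\le K_1<K_2$ and $\gamma,\epsilon>0$ are fixed, $N\to\infty$ along multiples of $K_1K_2$, all parameters are known, and
\begin{equation}\label{eq:assume}
\gamma^2<2/K_2,\qquad N^\epsilon\le d\le(1-\epsilon)N .
\end{equation}

\begin{definition}[Robust error]
Let $\dist(G,G')$ be the number of pairs on which two graphs differ. The robust error of a test $\psi$, where $\psi=1$ rejects $\bH_1$, is
\[
\P_{K_1}\bigl(\exists G':\dist(G,G')\le B,\ \psi(G')=1\bigr)+\P_{K_2}\bigl(\exists G':\dist(G,G')\le B,\ \psi(G')=0\bigr).
\]
For a randomized test we average over its seed. The minimum over all tests is $\err(B)$. A constant test shows that $\err(B)\le1$.
\end{definition}

The benchmark without an adversary is
\begin{equation}\label{eq:e0}
\mathsf e_0:=\erfc\Bigl(\frac{K_2-K_1}{4}\sqrt V\Bigr),\qquad V:=\sum_{\ell\ge3}\frac{\gamma^{2\ell}}{\ell}.
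\end{equation}

\begin{remark}
The error formula of \cite{HLY} has $V+2\gamma^2+\gamma^4/(k_4+2)$ in place of $V$, where $k_4$ is a fourth cumulant. The term $2\gamma^2$ comes from self-loops, which our graphs do not have. The last term comes from $\Tr M^2$. With one normalization for both hypotheses, $\Tr M^2$ depends only on the number of edges and is asymptotically uninformative.
\end{remark}

\textbf{Organization of the Paper:}
Sections \ref{sec:dense} and \ref{sec:sparse} state the results, and Sections \ref{sec:lss} and \ref{sec:minimax} prove them. Section \ref{sec:concl} lists what remains open. Three lemmas are proved in the appendices. We write w.h.p.\ for ``with probability tending to one''. The constants $c,C>0$ do not depend on $N$ and may change from line to line.

\section{Main Results - Dense Regime}\label{sec:dense}

In this section $p\in(0,1)$ is fixed.

\subsection{Breakdown of the log-determinant test}

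With $T_\ell$ the Chebyshev polynomials of the first kind, let
\begin{equation}\label{eq:phi}
\phi(x):=-\log(1-\gamma x+\gamma^2)-\gamma x-\frac{\gamma^2}{2}(x^2-2)=\sum_{\ell\ge3}\frac{\gamma^\ell}{\ell}\,2T_\ell(x/2).
\end{equation}
Fix a smooth cutoff $\kappa$ that equals $1$ near $[-2,2]$ and has compact support in $|x|<\gamma+\gamma^{-1}$. Put $f_\gamma=\kappa\phi$ and $m_c=(K_1+K_2-2)V/2$. Up to an additive constant, the statistic of \cite{HLY} is $L_M(\phi)+c_0\Tr M^2$ for a certain constant $c_0$.

\begin{theorem}[Breakdown]\label{thm:break}
\begin{enumerate}[(a)]
\item If $B\ll N/\sqrt{\log N}$, the test that rejects $\bH_1$ when $L_M(f_\gamma)-\E_\Q L_M(f_\gamma)>m_c$ has robust error tending to $\mathsf e_0$.
\item If $B\gg N/\sqrt{\log N}$, then for every constant $c_0$ and every sequence of thresholds, the test that rejects when $L_M(f_\gamma)+c_0\Tr M^2$ exceeds the threshold has robust error at least $1-o(1)$. The same holds with $\phi$ in place of $f_\gamma$.
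\end{enumerate}
\end{theorem}

\subsection{Regularized LSS}

For a real $f\in C_c^\infty(\R)$, let $\Lambda=1+\|f''\|_\infty$ and $F(Y)=\Tr f(Y)+\frac\Lambda2\Tr Y^2$. For $t\ge1$ define
\begin{equation}\label{eq:R}
R_t(f):=\min_Y\Bigl\{F(Y)+\frac{t}{\sqrt N}\sum_{i,j}|Y_{ij}-M_{ij}|\Bigr\}-\frac\Lambda2\Tr M^2,
\end{equation}
where $Y$ ranges over the real symmetric matrices with zero diagonal. The function $F$ is $1$-strongly convex and has a Lipschitz gradient. Proximal gradient descent therefore computes \eqref{eq:R} to accuracy $1/N$ in polynomial time.

\begin{theorem}[Regularized LSS]\label{thm:reg}
There are $c,C>0$, depending only on $f$ and $p$, such that:
\begin{enumerate}[(a)]
\item changing one pair in any graph changes $R_t(f)$ by at most $Ct/N$;
\item $\Var_\Q\bigl(R_t(f)-L_M(f)\bigr)\le C(e^{-ct^2}+N^{-1})$.
\end{enumerate}
\end{theorem}

\subsection{Detection}

The regularization changes the mean of the statistic, so Algorithm \ref{alg} recenters it by simulation.

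\begin{algorithm}[h]
\caption{Robust hypothesis test}\label{alg}
\begin{algorithmic}[1]
\STATE Data: the observed graph, the parameters $p,\gamma,K_1,K_2$, and the budget $B$
\STATE $t\gets\sqrt{N/(B+1)}$, \quad $R\gets R_t(f_\gamma)$ of the observed graph
\STATE $\bar R\gets$ the average of $R_t(f_\gamma)$ over $N$ independent samples from $\Q$
\STATE Reject $\bH_1$ if and only if $R-\bar R>m_c$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Optimal robust detection]\label{thm:test}
If $B=o(N)$, then both the robust error of Algorithm \ref{alg} and $\err(B)$ tend to $\mathsf e_0$. If $B\gg N$, then $\err(B)\to1$.
\end{theorem}

\section{Main Results - Sparse Regime}\label{sec:sparse}

The next theorem holds for every $d$ allowed by \eqref{eq:assume}. We write $x_+=\max(x,0)$.

\begin{theorem}[Minimax error]\label{thm:main}
\begin{enumerate}[(a)]
\item Suppose that $B\le N^{-\epsilon}\sqrt{Nd}$ and that $B/d^{\ell/2}\to\beta_\ell\in[0,\infty]$ for each $\ell\ge3$. Then
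\begin{equation}\label{eq:main}
\err(B)\to\erfc\Biggl(\frac14\sqrt{\sum_{\ell\ge3}\frac{\bigl((K_2-K_1)\gamma^\ell-4\ell\beta_\ell\bigr)_+^2}{\ell}}\Biggr).
\end{equation}
\item If $B\gg\sqrt{Nd}$, then $\err(B)\to1$.
\end{enumerate}
\end{theorem}

The limits $\beta_\ell$ always exist along a subsequence, and at most one of them is finite and nonzero. For $d=N^\alpha$ with $0<\alpha<1$, the error rises by one step at $B\asymp d^{\ell/2}$ for each $3\le\ell<1+1/\alpha$. All longer cycles keep their full information up to $N^{-\epsilon}\sqrt{Nd}$, and all of it is gone beyond $\sqrt{Nd}$. For example, at $d=N^{1/5}$ there are steps at $N^{3/10}$, $N^{2/5}$ and $N^{1/2}$, and detection ends at $N^{3/5+o(1)}$.

\section{Linear Spectral Statistics under Edge Changes}\label{sec:lss}

\subsection{Signed cycles}

This subsection applies to both regimes. For $\ell\ge3$ define the normalized signed cycle count
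\[
Z_\ell=\frac1{\sqrt{2\ell}}\sum_{i_1,\dots,i_\ell\text{ distinct}}M_{i_1i_2}M_{i_2i_3}\cdots M_{i_\ell i_1}.
\]
Let $Z=(Z_\ell)_{\ell\ge3}$, and let $\xi=(\xi_\ell)_{\ell\ge3}$ be independent standard Gaussians. Convergence of such sequences is meant in the finite-dimensional sense.

\begin{definition}[Profile]
A sequence of laws $\P$ on graphs has \emph{profile} $\mu$, where $|\mu|^2=\sum_\ell\mu_\ell^2<\infty$, if under $\Q$
\[
\Bigl(\frac{d\P}{d\Q},Z\Bigr)\Rightarrow\bigl(e^{\langle\mu,\xi\rangle-|\mu|^2/2},\xi\bigr).
\]
\end{definition}

The limiting density has mean one, so the densities are uniformly integrable. Hence events that hold w.h.p.\ under $\Q$ also hold w.h.p.\ under $\P$, a fact we use without comment. Moreover, $Z\Rightarrow\mu+\xi$ under $\P$. If $\P'$ has profile $\mu'$, then
\begin{equation}\label{eq:tv}
1-\mathrm{TV}(\P,\P')=\E_\Q\min\Bigl(\frac{d\P}{d\Q},\frac{d\P'}{d\Q}\Bigr)\to\erfc\bigl(|\mu-\mu'|/\sqrt8\bigr).
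\end{equation}

\begin{lemma}\label{lem:profile}
For $K\le K_2$, the law $\P_K$ has profile $\mu^K$, where $\mu^K_\ell=(K-1)\gamma^\ell/\sqrt{2\ell}$.
\end{lemma}

For two communities with independent labels this is due to Banerjee \cite{Ban}. Appendix \ref{app:profile} gives the proof for our model. In the rest of this section $p$ is fixed.

\subsection{Proof of Theorem \ref{thm:reg}}

Changing the pair $e=\{i,j\}$ replaces $M$ by $M^e=M+sE$, where $E=e_ie_j^T+e_je_i^T$ and $|s|=1/\sigma\le CN^{-1/2}$. We use two standard facts about a function $h$ of the graph under $\Q$ \cite[Theorems 3.1 and 6.7]{BLM}. The first is the Efron--Stein inequality,
\[
\Var h\le\E\sum_e\bigl(h(M^e)-h(M)\bigr)_+^2 .
\]
The second says that if $\sum_e(h(M^e)-h(M))^2\le v$ for all graphs, then $\Q(|h-\E h|>u)\le2e^{-u^2/(2v)}$.

For $g\in C_c^\infty$ write $g(x)=\int\hat g(\omega)e^{\ii\omega x}d\omega$ and $\|g\|_*=\int|\hat g(\omega)|(1+|\omega|)^3d\omega$. Duhamel's formula gives
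\begin{equation}\label{eq:duhamel}
\partial_s^n\,g(Y+sE)=n!\int\hat g(\omega)(\ii\omega)^n\int U_0EU_1\cdots EU_n\,du\,d\omega .
\end{equation}
The inner integral is over $u_m\ge0$ with $\sum_m u_m=1$, and the matrices $U_m=e^{\ii u_m\omega(Y+sE)}$ are unitary. In particular, the second and third derivatives of $\Tr g(Y+sE)$ are $O(\|g\|_*)$.

\begin{lemma}\label{lem:entries}
Under $\Q$ we have $\Var L_M(g)\le C\|g\|_*^2$. For $a\ne b$ we have $\Q(\sqrt N|g(M)_{ab}|>u)\le Ce^{-cu^2}$, with constants depending on $g$ and $p$.
\end{lemma}

\begin{proof}
Changing $e$ changes the trace by $2sg'(M)_{ij}+O(\|g\|_*/N)$. Since $\|g'(M)\|_F^2\le N\|g\|_*^2$, the first claim follows from Efron--Stein.

Now consider $g(M)_{ab}$. At $s=0$, unitarity gives $\sum_e|(U_0EU_1)_{ab}|^2\le C$. Also $|(U_0EU_1EU_2)_{ab}|\le|(U_0)_{ai}|+|(U_0)_{aj}|$, and the squares of these bounds sum to $O(N)$. The third derivative is bounded for all $s$. Taylor's formula and \eqref{eq:duhamel} thus give
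\[
\sum_e\bigl(g(M^e)_{ab}-g(M)_{ab}\bigr)^2\le C(s^2+Ns^4+N^2s^6)\le C/N .
\]
By exchangeability, $N(N-1)\E g(M)_{ab}=\E[\mathbf 1^Tg(M)\mathbf 1-\Tr g(M)]=O(N)$. The second claim follows.
\end{proof}

One edit changes the penalty in \eqref{eq:R} by at most $Ct/N$ for every $Y$, and it changes $\Tr M^2$ by $O(1/N)$. This proves (a).

For (b), let $Y$ be the minimizer and let $\nabla F(M)=f'(M)+\Lambda M$. Comparing $Y$ with the competitor $M$ and using strong convexity, we get
\[
\tfrac12\|Y-M\|_F^2\le\sum_{i\ne j}\bigl(|\nabla F(M)_{ij}|-t/\sqrt N\bigr)\,|Y_{ij}-M_{ij}| .
\]
By Cauchy--Schwarz and Lemma \ref{lem:entries},
\begin{equation}\label{eq:YM}
\E\|Y-M\|_F^2\le4\sum_{i\ne j}\E\bigl(|\nabla F(M)_{ij}|-t/\sqrt N\bigr)_+^2\le CNe^{-ct^2}.
\end{equation}

Let $D(M)=R_t(f)-L_M(f)$, which is the minimum in \eqref{eq:R} minus $F(M)$. For the graph $M^e$, the competitor $Y+sE$ pays the same penalty as $Y$ does for $M$. Therefore
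\begin{align*}
D(M^e)-D(M)\le\delta_e&:=[F(Y+sE)-F(Y)]-[F(M+sE)-F(M)]\\
&\phantom{:}=2s\bigl(\nabla F(Y)-\nabla F(M)\bigr)_{ij}+\tfrac{s^2}2\bigl(h_e(Y)-h_e(M)\bigr)+O(|s|^3),
\end{align*}
where $h_e(Y)=\partial_s^2\Tr f(Y+sE)|_{s=0}$. By \eqref{eq:duhamel},
\[
h_e(Y)=-\int\hat f(\omega)\,\omega^2\int_0^1\bigl(U_{ii}U'_{jj}+U_{jj}U'_{ii}+2U_{ij}U'_{ij}\bigr)\,du\,d\omega
\]
with $U=e^{\ii u\omega Y}$ and $U'=e^{\ii(1-u)\omega Y}$. All these entries have modulus at most one, and $\|e^{\ii\omega Y}-e^{\ii\omega M}\|_F\le|\omega|\,\|Y-M\|_F$. Hence
\[
\sum_e\bigl(h_e(Y)-h_e(M)\bigr)^2\le CN\|Y-M\|_F^2,\qquad\|\nabla F(Y)-\nabla F(M)\|_F\le C\|Y-M\|_F .
\]
It follows that $\sum_e\delta_e^2\le C(\|Y-M\|_F^2+1)/N$. Efron--Stein and \eqref{eq:YM} give (b). \qed

\subsection{Proof of Theorem \ref{thm:test}}

We first show that, for $K\le K_2$,
\begin{equation}\label{eq:clt}
L_M(f_\gamma)-\E_\Q L_M(f_\gamma)\Rightarrow\mathcal N\bigl((K-1)V,\,2V\bigr)\quad\text{under }\P_K .
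\end{equation}
Let $S_\ell$ be $\Tr2T_\ell(M/2)$ minus its mean under $\Q$. For $\ell\ge3$, the CLT for Wigner matrices \cite{BY} gives $S_\ell\Rightarrow\mathcal N(0,2\ell)$ under $\Q$. The variance also converges, by hypercontractivity for polynomials of fixed degree.

The polynomial $2T_\ell(x/2)$ is monic. A closed walk of length at most $\ell$ is correlated with an $\ell$-cycle only if it traverses that cycle. Hence $\E_\Q S_\ell Z_\ell=\sqrt{2\ell}\,\E_\Q Z_\ell^2$. Since $\E_\Q Z_\ell^2\to1$, we obtain $S_\ell-\sqrt{2\ell}Z_\ell\to0$ in $L^2(\Q)$, as in \cite{BM}.

For fixed $\eta>0$, the bound $\|M\|\le2+\eta$ fails with superpolynomially small probability. Thus the cutoff $\kappa$ does not affect any fixed term of \eqref{eq:phi}. The tail $\ell>r$ of that series, multiplied by $\kappa$, tends to zero in $\|\cdot\|_*$ as $r\to\infty$. By Lemma \ref{lem:entries}, the variance of its LSS does too, uniformly in $N$. Now \eqref{eq:clt} follows from Lemma \ref{lem:profile}.

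If $B=o(N)$, then $t\to\infty$ and $Bt/N\to0$. By Theorem \ref{thm:reg}, the variance of $R_t(f_\gamma)$ is bounded, so $\bar R-\E_\Q R_t(f_\gamma)\to0$ in probability. The same theorem shows that, uniformly over the edits, $R-\bar R$ differs by $o(1)$ in probability from the left side of \eqref{eq:clt} for the unedited graph. Thresholding at $m_c$ gives the error $\mathsf e_0$.

Finally, $\err(B)\ge\err(0)\to\mathsf e_0$ by \eqref{eq:tv}. The claim for $B\gg N$ is a case of Theorem \ref{thm:main}(b). \qed

\subsection{Proof of Theorem \ref{thm:break}}

Write $f=f_\gamma$. Both functions $\Lambda x^2/2\pm f(x)$ are convex. So if $B$ edits change $M$ into $M+\Delta$, then
\begin{equation}\label{eq:first}
L_{M+\Delta}(f)-L_M(f)=\Tr\bigl(f'(M)\Delta\bigr)+O(B/N).
\end{equation}
By Lemma \ref{lem:entries}, w.h.p.\ $\max_{i\ne j}|f'(M)_{ij}|\le C\sqrt{\log N/N}$. Together with \eqref{eq:clt}, this proves (a).

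For (b) we may decrease $B$ so that $B=o(N)$. Then $\|\Delta\|=o(1)$, so w.h.p.\ $f$ and $\phi$ agree on both spectra. Let $W=((1+\gamma^2)I-\gamma M)^{-1}$. W.h.p.\ $I/5\preceq W\preceq CI$ and $f'(M)_{ij}=\gamma W_{ij}+O(N^{-1/2})$ for $i\ne j$. We claim that for each node $i$ and each sign, w.h.p.\ there is $j\ne i$ with
\begin{equation}\label{eq:large}
A_{ij}=0,\qquad\pm W_{ij}\ge c\sqrt{\log N/N}.
\end{equation}

Granting this, Markov's inequality gives w.h.p.\ at least $N/4$ such pairs for each sign. By \eqref{eq:first}, adding $B$ of them moves $L_M(f)$ by at least $cB\sqrt{\log N}/N\to\infty$ in the chosen direction, while $\Tr M^2$ changes by $o(1)$. The unedited statistic is tight around its $\Q$-mean under both hypotheses. So for any threshold, one of the two error probabilities is $1-o(1)$.

To prove the claim, let $M'$ be $M$ with row and column $i$ removed, and let $W'$ be the corresponding inverse. Schur's formula reads
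\[
W_{ij}=\gamma W_{ii}\sum_{k\ne i}M_{ik}W'_{kj}.
\]
The same formula for $W'$ and Hoeffding's inequality show that w.h.p.\ all off-diagonal entries of $W'$ are $O(\sqrt{\log N/N})$.

Fix a set $J\not\ni i$ of size $\lfloor N^{1/4}\rfloor$. Condition on $M'$ and on $(A_{ij})_{j\in J}$. W.h.p.\ the set $J_0=\{j\in J:A_{ij}=0\}$ has size at least $c|J|$. For $j\in J_0$, the terms $k\in J$ contribute $O(N^{-1/2})$ to the sum above. The remaining coefficients form a vector $w_j=(W'_{kj})_{k\notin J\cup\{i\}}$ with $\|w_j\|_2\le C$ and $\|w_j\|_\infty\le C\sqrt{\log N/N}$.

These vectors are separated. Indeed, for $j\ne j'$, the vector $u=W'(e_j-e_{j'})$ equals $w_j-w_{j'}$ outside $J$. Its part on $J$ is $u_J=W'_{jj}e_j-W'_{j'j'}e_{j'}+o(1)$ in norm. The rows outside $J$ of the equation $((1+\gamma^2)I-\gamma M')u=e_j-e_{j'}$ give
\[
\|(M'u_J)_{J^c}\|_2\le C\|w_j-w_{j'}\|_2 .
\]
The left side is at least $c$, because w.h.p.\ all inner products of columns of $M'$ are $\delta_{jj'}+o(1)$, also after the rows in $J$ are removed.

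We now use Sudakov minoration for Bernoulli processes \cite{Tal}. It states that if $m$ vectors $w_j$ are $a$-separated in $\ell^2$ and bounded by $b$ in $\ell^\infty$, then
\[
\E\max_j\langle\varepsilon,w_j\rangle\ge c\min\bigl(a\sqrt{\log m},\,a^2/b\bigr)
\]
for independent uniform signs $\varepsilon_k$. The variable $A_{ik}-p$ dominates $\min(p,1-p)\,\varepsilon_k$ in convex order. Hence $\max_{j\in J_0}\pm\sum_kM_{ik}(w_j)_k$ has conditional mean at least $c\sqrt{\log N/N}$. Its conditional variance is $O(1/N)$ by the convex Poincar\'e inequality \cite[Theorem 3.17]{BLM}. This proves \eqref{eq:large}. \qed

\section{Minimax Error for Stochastic Block Models}\label{sec:minimax}

\subsection{Stability of signed cycles}

The number of edits needed to move $Z_\ell$ between typical graphs is governed by
\[
b_\ell:=\min\bigl(d^{\ell/2},\sqrt{Nd}\bigr).
\]
Let $\varrho_\ell(G)$ be the fractional packing number of $\ell$-cycles. It is the largest total of nonnegative weights on the $\ell$-cycles of $G$ such that each edge carries weight at most one. One edit changes $\varrho_\ell$ by at most one. We write $\mathbf e_\ell$ for the $\ell$-th coordinate vector among profiles.

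\begin{lemma}[Short cycles]\label{lem:short}
Fix $\ell\ge3$ and suppose that $d^{\ell-1}=o(N)$.
\begin{enumerate}[(a)]
\item Under $\Q$, $Z_\ell-\sqrt{2\ell}\,d^{-\ell/2}(\varrho_\ell-\E\varrho_\ell)\to0$ in probability.
\item For each $a>0$ there is a coupling of $G\sim\Q$ with a graph $G'$ of profile $a\mathbf e_\ell$ such that, in probability, $d^{-\ell/2}\dist(G,G')\to a/\sqrt{2\ell}$ and $Z_\ell(G')-Z_\ell(G)\to a$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Deleting edges]\label{lem:delete}
Fix $\ell\ge3$ and let $B=O(N^{-\epsilon}\sqrt{Nd})$. Under $\Q$, w.h.p.\ every set $\Delta$ of at most $B$ edges of $G$ satisfies
\[
|Z_\ell(G)-Z_\ell(G\setminus\Delta)|\le N^{o(1)}B/b_\ell .
\]
\end{lemma}

These lemmas are proved in Appendices \ref{app:short} and \ref{app:delete}. The second can fail for added edges. It is nevertheless enough, because two typical graphs can be compared through their intersection.

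\begin{proposition}\label{prop:stable}
Fix $\ell\ge3$. Suppose that $B=O(N^{-\epsilon}\sqrt{Nd})$ and $B/d^{\ell/2}\to\beta<\infty$. There is a set $\mathcal T$ of graphs with $\Q(\mathcal T)\to1$ such that, uniformly over $G,G'\in\mathcal T$ with $\dist(G,G')\le B$,
\[
|Z_\ell(G)-Z_\ell(G')|\le\sqrt{2\ell}\,\beta+o(1).
\]
\end{proposition}

\begin{proof}
For those $N$ with $d^{\ell-1}\le N^{1-\epsilon}$, use Lemma \ref{lem:short}(a). For the others, $B/b_\ell=O(N^{-\epsilon/2})$. Lemma \ref{lem:delete} then shows that $Z_\ell(G)$ and $Z_\ell(G')$ are both $Z_\ell(G\cap G')+o(1)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: the test}

Let $k$ be the smallest $\ell\ge3$ with $\beta_\ell<\infty$. It exists because $d\ge N^\epsilon$, and $\beta_\ell=0$ for $\ell>k$. Put
\[
\nu_\ell=\bigl(\mu^{K_2}_\ell-\mu^{K_1}_\ell-2\sqrt{2\ell}\,\beta_\ell\bigr)_+ .
\]
The right side of \eqref{eq:main} equals $\erfc(|\nu|/\sqrt8)$.

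Fix $r>k$ and let $\nu'$ be the restriction of $\nu$ to $\ell\le r$. Let $\mathcal T$ be the intersection of the sets in Proposition \ref{prop:stable} for $k\le\ell\le r$ and budget $2B$. Define
\[
\mathcal A=\bigl\{G\in\mathcal T:\langle\nu',Z(G)-\mu^{K_1}\rangle\le|\nu'|^2/2\bigr\}.
\]
The test accepts $\bH_1$ exactly when the observed graph is within distance $B$ of $\mathcal A$.

Under $\bH_1$, an error requires $G\notin\mathcal A$. Under $\bH_2$, it requires $G$ to be within distance $2B$ of $\mathcal A$. For $G\in\mathcal T$, the proposition and the definition of $\nu$ then give
\[
\langle\nu',Z(G)-\mu^{K_2}\rangle\le-|\nu'|^2/2+o(1).
\]
By Lemma \ref{lem:profile}, each error has probability at most $\frac12\erfc(|\nu'|/\sqrt8)+o(1)$. Letting $r\to\infty$ proves the upper bound in \eqref{eq:main}.

\subsection{Proof of Theorem \ref{thm:main}: the lower bound}

Write $\mu\leftrightarrow_B\mu'$ if there are coupled graphs with profiles $\mu$ and $\mu'$ that are w.h.p.\ within distance $B$. By \eqref{eq:tv}, laws with the same profile have total variation distance $o(1)$. So the relation does not depend on which laws are chosen, and couplings can be composed by adding their budgets.

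If $\mu^{K_1}\leftrightarrow_B\mu$ and $\mu^{K_2}\leftrightarrow_B\mu'$, the adversary can present the coupled graphs. Hence
\begin{equation}\label{eq:lower}
\liminf\err(B)\ge\erfc\bigl(|\mu-\mu'|/\sqrt8\bigr).
\end{equation}

To construct laws with a given profile, let
\[
w_r^\mu(z)=c_r\min\Bigl\{\exp\Bigl(\sum_{\ell\le r}\mu_\ell z_\ell\Bigr),\,r\Bigr\},\qquad\text{with $c_r$ chosen so that }\E w_r^\mu(\xi)=1 .
\]
Each $w_r^\mu$ is bounded and Lipschitz, and $w_r^\mu(\xi)\to e^{\langle\mu,\xi\rangle-|\mu|^2/2}$ in $L^1$. If $r=r_N\to\infty$ slowly enough, the law with $\Q$-density proportional to $w_r^\mu(Z)$ has profile $\mu$.

\begin{lemma}\label{lem:couple}
If $B\gg\sup\{b_\ell:\alpha_\ell\ne0\}$, then $0\leftrightarrow_B\alpha$.
\end{lemma}

\begin{proof}
Let $w$ be the normalized density $w_r^\alpha(Z)$. Let $\nabla_e$ denote the difference between the values at $A_e=1$ and $A_e=0$. Generate $G\sim\Q$ and $G'\sim w\Q$ pair by pair from common uniform variables. Given the earlier pairs of $G'$, the two graphs differ at $e$ with probability
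\[
p(1-p)\,\frac{|\E_\Q[\nabla_ew\mid\text{past}]|}{\E_\Q[w\mid\text{past}]} .
\]
The denominator is the density of the past. So $\E\dist(G,G')\le p\sum_e\E_\Q|\nabla_ew|$.

Now $\nabla_eZ_\ell$ is $\sqrt{2\ell}/\sigma$ times a sum of at most $N^{\ell-2}$ orthogonal products of $\ell-1$ entries of $M$. Its $L^2$ norm is $O((Nd)^{-1/2})$. By the triangle inequality, its $L^1$ norm is also $O(\sigma^{-1}N^{\ell-2}(p/\sigma)^{\ell-1})=O(d^{\ell/2-1}/N)$. Thus $p\sum_e\E|\nabla_eZ_\ell|=O(b_\ell)$, and
\[
\E\dist(G,G')\le C_r\sup\{b_\ell:\alpha_\ell\ne0\}.
\]
Let $r\to\infty$ slowly and apply Markov's inequality.
\end{proof}

The next lemma lets the adversary act on some cycle lengths while the others stay tilted.

\begin{lemma}\label{lem:reweight}
Let $G\sim\Q$ and $G'$, of profile $\alpha$, be w.h.p.\ within distance $B$. Let $\mu$ be square summable, and suppose that $Z_\ell(G')-Z_\ell(G)\to\alpha_\ell$ in probability whenever $\mu_\ell\ne0$. Then $\mu\leftrightarrow_B\mu+\alpha$.
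\end{lemma}

\begin{proof}
Reweight the joint law by $w_r^\mu(Z(G))$ and normalize. If $r\to\infty$ slowly, the distance is still at most $B$ w.h.p., and the first marginal has profile $\mu$. Under the original coupling we also have
\[
\E\bigl|w_r^\mu(Z(G))-w_r^\mu(Z(G')-\alpha)\bigr|\to0 .
\]
So, up to $o(1)$ in total variation, the second marginal is the law of $G'$ reweighted by $w_r^\mu(Z-\alpha)$. Its limiting density is
\[
e^{\langle\mu,\xi-\alpha\rangle-|\mu|^2/2}\,e^{\langle\alpha,\xi\rangle-|\alpha|^2/2}=e^{\langle\mu+\alpha,\xi\rangle-|\mu+\alpha|^2/2}.\qedhere
\]
\end{proof}

If $B\gg\sqrt{Nd}$, Lemma \ref{lem:couple} gives $\mu^{K_i}\leftrightarrow_B0$ for $i=1,2$. Then \eqref{eq:lower} proves part (b).

For part (a), we first erase the cycles shorter than $k$. Let $\tilde\mu^i$ be $\mu^{K_i}$ with the coordinates $\ell<k$ set to zero. If $k=3$ there is nothing to erase. Otherwise choose $d^{(k-1)/2}\ll B'\ll B$, and apply Lemma \ref{lem:couple} with $\alpha=\mu^{K_i}-\tilde\mu^i$ and budget $B'$. By Proposition \ref{prop:stable}, this coupling changes each $Z_\ell$ with $\ell\ge k$ by $o(1)$. Lemma \ref{lem:reweight} gives
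\[
\mu^{K_i}\leftrightarrow_{B'}\tilde\mu^i .
\]
If $\beta_k=0$, then $\tilde\mu^2-\tilde\mu^1=\nu$, and \eqref{eq:lower} finishes the proof.

If $\beta_k>0$, we spend the rest of the budget on the $k$-cycles. In this case $d^{k/2}=O(N^{-\epsilon}\sqrt{Nd})$, so $d^{k-1}=o(N)$. Take
\[
0<a<\min\bigl\{\sqrt{2k}\,\beta_k,\ (\mu_k^{K_2}-\mu_k^{K_1})/2\bigr\}.
\]
W.h.p.\ the coupling of Lemma \ref{lem:short}(b) uses at most $(1-\eta)B$ edits, for some $\eta>0$. It shifts $Z_k$ by $a+o(1)$. By Proposition \ref{prop:stable}, it shifts each $Z_\ell$ with $\ell>k$ by $o(1)$.

Apply Lemma \ref{lem:reweight} with $\mu=\tilde\mu^1$ and with $\mu=\tilde\mu^2-a\mathbf e_k$. Composing with the previous couplings, we get
\[
\mu^{K_1}\leftrightarrow_B\tilde\mu^1+a\mathbf e_k,\qquad\mu^{K_2}\leftrightarrow_B\tilde\mu^2-a\mathbf e_k .
\]
As $a$ increases to its upper bound, the difference of these two profiles tends to $\nu$. By \eqref{eq:lower}, this proves \eqref{eq:main}. \qed

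\section{Conclusion and Future Works}\label{sec:concl}

Under \eqref{eq:assume}, weak detection ends at $N^{o(1)}\sqrt{Nd}$ edits. Below that scale the optimal error is an explicit staircase. At constant edge density, a convex regularization of the log-determinant is optimal for every $B=o(N)$, whereas the log-determinant itself is not.

Three questions remain open. We have not determined the error for $B\asymp\sqrt{Nd}$, nor, in the sparse regime, for budgets within a subpolynomial factor below it. We do not know whether \eqref{eq:main} can be attained in polynomial time in the sparse regime. Finally, the condition $\gamma^2<2/K_2$ is used only in Lemma \ref{lem:profile}, and it should not be sharp for $K_2\ge3$. Our results extend to every $\gamma<1$ for which the conclusion of that lemma holds.

\appendix

\section{Proof of Lemma \ref{lem:profile}}\label{app:profile}

We follow the second moment scheme of \cite{Jan,Ban,BMNN}.

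\subsection{Limit of the signed cycles}

Fix the partition, and write $M_{ij}=H_{ij}+\gamma g_{ij}/N$ for $i\ne j$. The $H_{ij}$ are independent and centered, with $\E H_{ij}^2=(1+o(1))/N$ and $\E|H_{ij}|^m=O(p\,d^{-m/2})$. We expand $\sqrt{2\ell}Z_\ell$ accordingly.

The matrix $g/N$ is a projection of rank $K-1$. So the term without $H$ tends to $(K-1)\gamma^\ell$.

In a mixed term, the $j$ factors of $H$ form $c\ge1$ disjoint paths. There are $O(N^{j+c})$ such orthogonal products, each with variance $O(N^{-j})$ and coefficient $O(N^{-c})$. Their total variance is $O(1/N)$.

For the terms containing only $H$, consider a joint moment of cycles of total length $T$. Each edge must occur at least twice. A union with $v$ nodes and $m$ edges contributes $O(N^{v-m}d^{m-T/2})$, where $v\le m\le T/2$. This vanishes in the limit unless the cycles coincide in pairs and different pairs are disjoint. Each pair of $\ell$-cycles contributes $2\ell$, which gives Wick's formula. Hence $Z\Rightarrow\mu^K+\xi$ under $\P_K$, including the case $K=1$.

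\subsection{Second moment}

Let $K\ge2$ and $L=d\P_K/d\Q$. For two independent partitions, with matrices $g$ and $g'$,
\[
\E_\Q L^2=\E\prod_{i<j}\Bigl(1+\frac{\gamma^2g_{ij}g'_{ij}}N\Bigr).
\]
Let $n_{ab}$ be the sizes of the intersections of their communities, and let $X=\frac{K^2}N\sum_{a,b}(n_{ab}-N/K^2)^2$. This is Pearson's statistic, so $X\Rightarrow\chi^2_{(K-1)^2}$. We have
\[
\sum_{i<j}g_{ij}g'_{ij}=\frac N2\bigl(X-(K-1)^2\bigr),\qquad\frac2{N^2}\sum_{i<j}(g_{ij}g'_{ij})^2\to(K-1)^2\ \text{ in probability}.
\]
In particular, the product is at most $e^{\gamma^2X/2}$.

We next check uniform integrability. By Stirling's formula, a table $(n_{ab})$ has probability at most
\[
CN^{K-1/2}\prod_{a,b}(n_{ab}+1)^{-1/2}\exp\Bigl(-\sum_{a,b}n_{ab}\log\frac{K^2n_{ab}}N\Bigr).
\]
Apply Pinsker's inequality to each row, and use $\|x\|_1^2\ge2\|x\|_2^2$ for vectors with zero sum. This bounds the exponential by $e^{-X/K}$.

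If all $n_{ab}\ge N/(2K^2)$, the prefactor is $O(N^{-(K-1)^2/2})$, and the tables lie in a lattice of dimension $(K-1)^2$. The other tables are polynomially many and have $X\ge N/(4K^2)$. Thus $\E e^{\theta X}$ is bounded for each $\theta<1/K$. Since $\gamma^2/2<1/K$, we may pass to the limit:
\[
\E_\Q L^2\to\bigl((1-\gamma^2)^{-1/2}e^{-\gamma^2/2-\gamma^4/4}\bigr)^{(K-1)^2}=e^{|\mu^K|^2}.
\]

Let $(L_\infty,\xi)$ be a subsequential limit of $(L,Z)$ under $\Q$. Uniform integrability of $L$ and the limit of $Z$ under $\P_K$ give $\E[L_\infty\mid\xi]=e^{\langle\mu^K,\xi\rangle-|\mu^K|^2/2}$. This variable has second moment $e^{|\mu^K|^2}$, while $\E L_\infty^2\le e^{|\mu^K|^2}$ by Fatou's lemma. So $L_\infty=\E[L_\infty\mid\xi]$. \qed

\section{Proof of Lemma \ref{lem:short}}\label{app:short}

Here $p\to0$. Let $Y$ be the number of $\ell$-cycles of $G\sim\Q$. Let $\Pi$ be the number of ordered pairs of distinct $\ell$-cycles that share an edge. The union of such a pair has $m\le2\ell-1$ edges and at most $m-1$ nodes. Hence $\E\Pi=O(d^{2\ell-1}/N)=o(d^\ell)$.

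\subsection{Part (a)}

Expand $Y$ in products of the variables $A_e-p$. The part of degree $\ell$ is $\sigma^\ell Z_\ell/\sqrt{2\ell}$. A proper nonempty subset of a cycle, with $j$ edges and $c$ components, has coefficient $O(d^{\ell-j}N^{-c})$, and there are $O(N^{j+c})$ such sets. They contribute variance $O(d^{2\ell-j}N^{-c})=o(d^\ell)$. Thus
\begin{equation}\label{eq:YZ}
Z_\ell-\sqrt{2\ell}\,d^{-\ell/2}(Y-\E Y)\to0\quad\text{in }L^2 .
\end{equation}

Deleting an edge leaves $Y-\varrho_\ell$ unchanged unless the edge lies on an $\ell$-cycle that shares an edge with another one. In that case the change is at most the number of $\ell$-cycles through the edge. The squares of these changes sum to at most $3\ell\,\Pi$. By Efron--Stein, $\Var(Y-\varrho_\ell)=o(d^\ell)$. This proves (a).

\subsection{Part (b)}

Order the pairs of nodes. Let $n_e$ be the number of paths of length $\ell-1$ that join the ends of $e$ and use only edges earlier than $e$. Put $\iota_e=\min(n_e,1)$ and $U=p\sum_en_e$.

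We have $Y=\sum_en_eA_e$ and $\E U=\E Y=(1+o(1))d^\ell/(2\ell)$. The expansion of $U$ has degree less than $\ell$, and its coefficients are nonnegative and bounded by those of $Y$. So $\Var U=o(d^\ell)$. Also $p\sum_e\E(n_e-\iota_e)^2\le\E\Pi$, and $\sum_e(n_e-\iota_e)(A_e-p)$ is a martingale sum. With \eqref{eq:YZ}, we obtain, in $\Q$-probability,
\begin{equation}\label{eq:iota}
\sqrt{2\ell}\,d^{-\ell/2}\sum_e\iota_e(A_e-p)-Z_\ell\to0,\qquad2\ell\,d^{-\ell}\,p\sum_e\iota_e\to1 .
\end{equation}

Let $\lambda=a\sqrt{2\ell}\,d^{-\ell/2}$. Generate $G'$ in the given order, including $e$ with probability $p(1+\lambda\iota_e(G'))$. Its density with respect to $\Q$ is
\[
\prod_e\Bigl(1+\lambda\iota_e\frac{A_e-p}{1-p}\Bigr).
\]
Expand the logarithm, using \eqref{eq:iota} and $(A_e-p)^2=p(1-p)+(1-2p)(A_e-p)$. The result is $aZ_\ell-a^2/2+o(1)$ in probability. Hence $G'$ has profile $a\mathbf e_\ell$, and \eqref{eq:iota} also holds for $G'$.

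Generate $G\sim\Q$ from the same uniform variables. Then $\dist(G,G')$ is a sum of indicators whose conditional probabilities add up to
\[
\lambda p\sum_e\iota_e(G')=(1+o(1))\,a\,d^{\ell/2}/\sqrt{2\ell}
\]
in probability. This sum diverges and bounds the predictable variation, so $\dist(G,G')$ has the same asymptotics.

By part (a), $Z_\ell(G')-Z_\ell(G)\le a+o(1)$ in probability. The two variables converge in law to $\mathcal N(a,1)$ and $\mathcal N(0,1)$. In any joint subsequential limit, their difference is at most $a$ and has mean $a$. It therefore equals $a$. \qed

\section{Proof of Lemma \ref{lem:delete}}\label{app:delete}

In this appendix $x\prec y$ means $x\le N^{o(1)}y$.

\subsection{Small subgraphs}

Under $\Q$, the following properties hold w.h.p.
\begin{enumerate}[(i)]
\item All degrees are at most $2d$, and $\|M\|\prec1$.
\item For all sets of nodes $S$ and $T$, at most $C(p|S||T|+(|S|+|T|)\log N)$ edges join $S$ to $T$.
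\item For $j<\ell$, any two distinct nodes are joined by $\prec\max(1,d^j/N)$ paths of length $j$.
\end{enumerate}
The first two follow from the Chernoff and matrix Bernstein inequalities and a union bound.

For (iii), compute the $m$-th moment of the number of paths by adding one path at a time. A new path consists of old edges and of new segments between old nodes, in $O_m(1)$ possible patterns. A segment of length $i$ contributes at most $d^i/N$, and the lengths add up to at most $j$. The moment is therefore $O_m(\max(1,d^j/N)^m)$ for every $m$. Markov's inequality and a union bound give (iii).

\begin{lemma}\label{lem:small}
Assume (i)--(iii), and let $s\le\sqrt{Nd}$. Every subgraph $\Delta$ of $G$ with at most $s$ edges has adjacency norm $\prec\sqrt d$ and contains $\prec s\,d^{\ell/2}/b_\ell$ cycles of length $\ell$.
\end{lemma}

\begin{proof}
\emph{Decomposition.} Let $V_m$ be the set of nodes whose $\Delta$-degree is in $[2^m,2^{m+1})$, so that $|V_m|\le2s/2^m$. Let the $m$-th piece consist of the edges whose end of larger degree is in $V_m$. There are $O(\log N)$ pieces.

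By (ii), a subgraph of the $m$-th piece on a node set $U$ has at most $C(p|V_m|+\log N)|U|$ edges. Repeatedly removing a node of smallest degree orients the piece with out-degrees at most $x=C(p|V_m|+\log N)$. Its in-degrees are at most $y=2^{m+1}$. Since $ps\le d\sqrt p$, each nonempty piece satisfies
\[
\text{(I)}\quad x\prec1,\ \ y\le4d,\qquad\text{or}\qquad\text{(II)}\quad xy\le Cd\sqrt p .
\]
The adjacency norm of a piece is at most $2\sqrt{xy}$. This proves the first claim.

\emph{Counting cycles.} Note that $d^{\ell/2}/b_\ell=\max\bigl(1,\sqrt{d^{\ell-1}/N}\bigr)$. Let $a\ge1$ be the largest integer with $d^a\le N$. If $\ell-1\le a$, then by (iii) each edge lies on $\prec1$ cycles of length $\ell$, and we are done. Otherwise put $r=\ell-a-1\ge1$ and $D=d^{a+1}/N$.

List a cycle as a sequence of nodes, and fix the piece and the orientation of each of its $\ell$ edges. There are $\prec1$ such patterns. To count the cycles with a given pattern, choose a starting position and a direction. The first edge has at most $2s$ choices. Each later edge has at most $x$ choices if it is traversed along its orientation, and at most $y$ otherwise. Call these bounds $c_1,c_2,\dots$.

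After $r$ edges there are $\prec D$ ways to complete the cycle, by (iii). After $r+1$ edges there are $\prec1$. So the count is
\[
\prec s\,c_1\cdots c_{r-1}\min(c_r,D).
\]
Multiply these bounds over the $2\ell$ choices of start and direction. Each edge of the pattern occupies each position once in each direction. The $2\ell$-th power of the count is therefore $\prec s^{2\ell}\prod w$, where the product runs over the $\ell$ edges and
\[
w=(xy)^{r-1}\min(x,D)\min(y,D).
\]

It suffices to show that $w\prec d^{\ell-1}/N$. In case (I), $w\prec d^{r-1}D=d^{\ell-1}/N$. In case (II), $w\prec d^rp^{r/2}$, so we need $p^{r/2}\le d^a/N$. This is clear if $r\ge2$. If $r=1$ and $a\ge2$, it follows from $d^{2a-1}\ge d^{a+1}>N$.

The remaining case is $r=a=1$, where $\ell=3$. Order the nodes by $\Delta$-degree and orient every edge upward. The out-degrees $x_v$ are then at most $\sqrt{2s}$. Each triangle gives an edge inside the out-neighborhood of its lowest node. By (ii), the number of triangles is at most
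\[
C\sum_v\bigl(px_v^2+x_v\log N\bigr)\prec s\,(p\sqrt N+1)=s\,(d/\sqrt N+1),
\]
as required.
\end{proof}

\subsection{Light and heavy pairs}

Assume that $B\ge1$. Color the nodes independently and uniformly with the elements of $\mathbb Z/\ell\mathbb Z$. Let $M_j$ be the block of $M$ with rows of color $j$ and columns of color $j+1$. Then
\begin{equation}\label{eq:color}
\sqrt{2\ell}\,Z_\ell=\ell^\ell\,\E_{\mathrm{color}}\Tr(M_1\cdots M_\ell).
\end{equation}
Fix a coloring. Since $\ell\ge3$, the blocks are independent.

An \emph{edit of size $s$} in block $j$ is $\sigma^{-1}$ times the indicator matrix of at most $s$ edges of $G$ in that block. For a nonempty set $J$ of blocks, let $\Theta(J,s)$ be the maximum of $|\Tr(Y_1\cdots Y_\ell)|$, where $Y_j$ is an edit of size $s$ for $j\in J$ and $Y_j=M_j$ otherwise. By multilinearity, deleting at most $B$ edges changes the trace in \eqref{eq:color} by at most $\sum_{J\ne\emptyset}\Theta(J,B)$.

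Let $1\le s\le\sqrt{Nd}$ and $j\notin J$. We claim that on (i)--(iii), outside an event of probability at most $3e^{-\log^2N}$,
\begin{equation}\label{eq:recursion}
\Theta(J,s)\le N^{o(1)}\frac s{\sqrt{Nd}}+\Theta\bigl(J\cup\{j\},\,Cs\log^2N\bigr).
\end{equation}

To see this, condition on all blocks except $j$, and put $h=s\log^2N$. There are at most $e^h$ choices of the edits. For each choice, the trace has the form $\sigma^{-1}\sum_e(A_e-p)z_e$, where $e$ ranges over block $j$ and the matrix $z$ is fixed. Let $\rho=\|z\|_F$, and call $e$ heavy if $|z_e|>\rho\sqrt{p/h}$ and light otherwise.

There are at most $h/p$ heavy pairs, and $p\sum_{\text{heavy}}|z_e|\le\rho\sqrt{ph}$. By Bernstein's inequality, with probability at least $1-3e^{-2h}$,
\[
\Bigl|\sum_{\text{light}}(A_e-p)z_e\Bigr|\le C\rho\sqrt{ph}\qquad\text{and}\qquad\sum_{\text{heavy}}A_e\le Ch .
\]
Take a union bound over the edits. The trace is then
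\[
\sigma^{-1}\sum_{\text{heavy}}A_ez_e+O\bigl(\rho\sqrt{h/N}\bigr).
\]
The first term is the same trace with $M_j$ replaced by an edit of size $Ch$. To bound $\rho$, take one edit in Frobenius norm and all other factors in operator norm. Property (i) and Lemma \ref{lem:small} give $\rho\prec\sqrt{s/d}$. This proves \eqref{eq:recursion}.

Start from $s=B$ and iterate \eqref{eq:recursion} at most $\ell-1$ times, until $J$ contains every block. The sizes remain $\prec B$, and hence $o(\sqrt{Nd})$. The last trace is at most $\sigma^{-\ell}$ times the number of $\ell$-cycles in the union of the edits. By Lemma \ref{lem:small}, it is $\prec B/b_\ell$. So $\Theta(J,B)\prec B/b_\ell$ for every nonempty $J$.

Finally, by Fubini's theorem and Markov's inequality, w.h.p.\ the colorings for which an exceptional event occurs have total probability at most $e^{-(\log^2N)/2}$. All the traces are bounded by a fixed power of $N$, so these colorings contribute negligibly to \eqref{eq:color}. \qed

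\end{document}
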